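\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hx}{\widehat x}
\newcommand{\hv}{\widehat v}
\newcommand{\tx}{\widetilde x}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{An Exact Criterion for Disturbance Attenuation without Gain Drift in Model Reference Adaptive Control of Piecewise Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well an adaptive controller can attenuate bounded input disturbances while keeping its gains bounded, when no bound on the parameters or the disturbance is known. The plants are piecewise affine, of order $n$ and in control canonical form. The state is measured exactly, and the partition is known and satisfies two mild geometric conditions. The controllers are locally Lipschitz in each region and may have a supervisor of finite bit rate. Such a controller can guarantee bounded gains together with $\limsup|x_e|\le\gamma(\limsup|d|)$, where $x_e$ is the tracking error and $d$ the disturbance, if and only if $\int_0^1\gamma(s)^{-n}ds<\infty$. Any positive preview of the reference replaces the exponent $n$ by $1$. Sliding solutions are allowed, and the reference need not be persistently exciting.
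\end{abstract}

\section{Introduction}
Hybrid model reference adaptive control of piecewise affine (PWA) plants was developed in \cite{dBMS}. Di Bernardo, Montanaro, Ortega and Santini \cite{dBMOS} then added switched integral actions that cancel the affine terms, and obtained asymptotic tracking with bounded gains even along sliding solutions. Their motivation reaches further than their theorem. They stress that the $\mathcal L_2$ stability of an adaptive loop gives no protection against disturbances that are merely bounded. For such disturbances two failures are well known: the gains may drift to infinity \cite{Egardt}, and the error may burst repeatedly however small the disturbance is \cite{Anderson,Tsakalis}.

One would like to exclude both. That is, the gains should stay bounded for every bounded disturbance $d$, and the tracking error should satisfy
\begin{equation}\label{eq:AG}
\limsup_{t\to\infty}|x_e(t)|\le\gamma\Big(\limsup_{t\to\infty}|d(t)|\Big)
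\end{equation}
for a continuous function $\gamma$ with $\gamma(0)=0$. The classical modifications \cite{IS} each give up something. Projection needs a bound on the parameters, a dead zone needs a bound on the disturbance, and leakage leaves an error even when $d=0$. The linear-like estimates of \cite{SM} use a known compact parameter set. Without prior bounds, the high-gain regulator of \cite{PM} combines boundedness under disturbances with regulation in their absence, and the switching controller of \cite{MD} reaches a prescribed positive accuracy. The strongest recent results we know are those of Karafyllis, Krstic and Aslanidis \cite{KKA,KK,KAK}, several of which cover nonlinear plants. They give bounded signals and an assignable residual error for parameters and disturbances of any size, but in general the guaranteed residual does not shrink with the disturbance.

The aim of this paper is to find all the functions $\gamma$ for which \eqref{eq:AG} is compatible with bounded gains. We consider plants in control canonical form with exact state measurement and a known partition satisfying Assumptions \ref{as:thick} and \ref{as:point}. We allow all controllers that are locally Lipschitz in each region, with or without a supervisor of finite bit rate. The answer is
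\[
\int_0^1\frac{ds}{\gamma(s)^{\,n}}<\infty ,
\]
where $n$ is the order of the plant. Thus drift and persistent bursting can be removed together, without prior bounds. However, the error cannot be made proportional to the disturbance, or even to its $n$-th root. If the reference is known a short time ahead, the exponent $n$ becomes $1$. To our knowledge both directions are new already for plants with a single mode.

Several known ideas enter the proofs. The controller uses pre-routed switching \cite{Martensson,MD}, falsification of candidates by data \cite{ST} and error-triggered excitation \cite{KS}. It combines estimates at different scales in the spirit of Lepski's method \cite{Lepski}. The converse lets a small disturbance imitate a change of parameters, as in the bursting scenarios of \cite{Tsakalis}. It also borrows the locking-sequence argument of inductive inference \cite{BB} and the counting argument of data-rate theorems \cite{TM}.

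\section{Problem statement and definitions}\label{sec:problem}
We write $|\cdot|$ for the maximum norm, $|\cdot|_1$ and $|\cdot|_2$ for the $\ell^1$ and Euclidean norms, and $e_j$ for the basis vectors. Balls refer to $|\cdot|$. Bounds and upper limits of measurable signals are understood up to null sets.

Let $\Omega_0,\dots,\Omega_{M-1}$ be known disjoint open sets whose closures cover $\R^n$. The plant is
\begin{equation}\label{eq:plant}
\dot x=A_ix+B(u+d)+B_i\quad\text{if }x\in\Omega_i ,
\end{equation}
where $u$ is scalar and $d$ is a bounded measurable disturbance. The matrices are in control canonical form, so that
\[
\dot x_j=x_{j+1}\quad(j<n),\qquad \dot x_n=a_i^Tx+b(u+d)+b_i .
\]
The parameters $a_i\in\R^n$, $b_i\in\R$ and $b>0$ are unknown and otherwise arbitrary. The last equation can be written as
\begin{equation}\label{eq:inverse}
u+d=\theta_i^Tw,\qquad w=(x,\dot x_n,1),\qquad \theta_i=(-a_i,1,-b_i)/b .
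\end{equation}

A \emph{reference} is an absolutely continuous signal $\hx$ with $\dot\hx_j=\hx_{j+1}$ for $j<n$, such that $\hx$ and $\hv=\dot\hx_n$ are bounded. For an asymptotically stable LTI reference model in companion form, the references are exactly the responses to bounded commands. Every bounded response of a PWA reference model as in \cite{dBMOS} to a bounded command is also a reference. The tracking error is $x_e=\hx-x$. We distinguish two cases.
\begin{itemize}
\item In the \emph{causal case}, $\hx$ and $\hv$ are known at time $t$ on $[0,t]$. We set $\nu=n$.
\item In the \emph{preview case}, they are known on $[0,t+T]$ for a fixed $T>0$. We set $\nu=1$.
\end{itemize}

A \emph{controller} has the form
\begin{equation}\label{eq:class}
\dot z=G_i(t,x,z),\qquad u=H_i(t,x,z)\quad\text{if }x\in\Omega_i ,
\end{equation}
where $z$ is finite-dimensional, possibly absent, and has a fixed initial value. At the multiples of some period, a \emph{supervisor} may emit one symbol from a finite alphabet. The symbol is an arbitrary function of the past trajectory and of the known part of the reference. The maps $G_i(t,\cdot)$ and $H_i(t,\cdot)$ may depend on all symbols emitted so far and on the known part of the reference. For each reference and symbol sequence, they are measurable in $t$, and bounded and Lipschitz in $(x,z)$ on bounded sets of $(t,x,z)$.

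Solutions are understood in the sense of Filippov \cite{Filippov}: $(\dot x,\dot z)$ belongs almost everywhere to the convex hull of the closed-loop vector fields of the modes $i$ with $x\in\overline\Omega_i$. Local solutions exist, but need not be unique. A \emph{run} is any maximal solution, for any plant, initial state, reference and disturbance.

The \emph{gain} $\Gamma(t)$ along a run is the largest Lipschitz constant of the maps $G_i(t,\cdot)$ and $H_i(t,\cdot)$ on the ball of radius $1+|(x(t),z(t))|$ about the origin. The controller is \emph{drift-free} if $z$, $u$ and $\Gamma$ are bounded on every run, with bounds that may depend on the run. For a conventional adaptive law, such as that of \cite{dBMOS}, $z$ collects the integral parts of the adaptive gains, and $\Gamma$ is bounded whenever $x$ and $z$ are.

Finally, $\gamma:[0,\infty)\to[0,\infty)$ always denotes a continuous nondecreasing function that vanishes at $0$ and nowhere else. The controller has \emph{asymptotic gain} $\gamma$ if every run is defined on $[0,\infty)$ and satisfies \eqref{eq:AG}. We write $D=\limsup_{t\to\infty}|d(t)|$.

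\section{Main result and control strategy}\label{sec:strategy}

\begin{assumption}\label{as:thick}
For every $R\ge1$ there is $c\in(0,1/4]$ with the following property. If $x\in\overline\Omega_i$, $|x|\le R+1$ and $0<\eta\le1$, then $\{y\in\Omega_i:|y-x|\le\eta\}$ contains a closed ball of radius $4c\eta$.
\end{assumption}

\begin{assumption}\label{as:point}
Some region, say $\Omega_0$, contains a point $x^\circ=(x_1^\circ,0,\dots,0)$.
\end{assumption}

Assumption \ref{as:thick} holds for convex regions, in particular for polyhedral ones. Assumption \ref{as:point} says that some possible set point is off the switching surfaces. Both hold when $M=1$ and $\Omega_0=\R^n$.

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:thick} and \ref{as:point}, a drift-free controller \eqref{eq:class} with asymptotic gain $\gamma$ exists if and only if
\begin{equation}\label{eq:int}
\int_0^1\frac{ds}{\gamma(s)^{\nu}}<\infty ,
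\end{equation}
where $\nu=n$ in the causal case and $\nu=1$ in the preview case.
\end{theorem}

Theorem \ref{th:main} follows from Theorems \ref{th:suff} and \ref{th:nec} below. We first describe the controller, assuming \eqref{eq:int}. It works in \emph{stages} $R=1,2,\dots$. Within a stage it keeps one parameter estimate for each \emph{level} $l=0,1,2,\dots$, and level $l$ presumes that the disturbance is below a tolerance $\eps_l$. When a level $l\ge1$ fails, it requests small experiments that check level $l-1$. Only a failure of level $0$ opens a new stage.

\subsection*{Constants of stage $R$}
Let $\bar h=1/2$ in the causal case and $\bar h=\min\{T,1\}/2$ in the preview case. Fix a smooth function $\chi:\R\to[0,1]$ that is supported in $[0,4]$ and equals $1$ on $[1,3]$. Take $c$ from Assumption \ref{as:thick}. Let $C_1\ge R+4$ be the power of two given by Lemma \ref{le:probe} below, which depends only on $n$, $R$, $\bar h$ and $\chi$. Set
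\[
\Lambda=\frac{12(n+1)C_1}{c},\qquad \varsigma=\frac1{4(n+1)},\qquad \eps_l=RC_1(2C_1^\nu)^{-l}.
\]
Let $g_l$ be the largest integer power of two not exceeding $\min\{\bar h,\gamma(\eps_{l+1})/(2C_1)\}$, and define
\[
\tau_l=\min_{0\le j\le l}g_jC_1^{\,j-l},\qquad \eta_l=\tau_l^\nu,\qquad \mu_l=c\eta_l,\qquad \iota_l=\frac{\varsigma\mu_l}{R+4}.
\]
The $\tau_l$ are powers of two, and
\begin{equation}\label{eq:tau}
\tau_l\le\bar h,\qquad C_1\tau_{l+1}\le\tau_l,\qquad 2C_1\tau_l\le\gamma(\eps_{l+1}).
\end{equation}
Moreover,
\begin{equation}\label{eq:sum}
\sum_l\frac{\eps_l}{\eta_l}\le\sum_l\sum_{j\le l}2^{j-l}\frac{\eps_j}{g_j^\nu}=2\sum_j\frac{\eps_j}{g_j^\nu}<\infty .
\end{equation}
The last sum is finite by \eqref{eq:int}, because $\eps_j\gamma(\eps_{j+1})^{-\nu}$ is at most a constant times the integral of $\gamma^{-\nu}$ over $[\eps_{j+2},\eps_{j+1}]$. Hence the radii
\begin{equation}\label{eq:Delta}
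\Delta_l=R+\Lambda\sum_{j<l}\eps_j/\eta_j
\end{equation}
increase to a finite limit $\Delta$.

Put $h_l=\tau_l$ in the causal case and $h_l=\bar h$ in the preview case, and let
\[
Q_l=\big\{\xi\in\R^n:\ |\xi_j|\le\tau_l^{\min\{\nu,\,n+1-j\}},\ j=1,\dots,n\big\}.
\]
This box contains the ball of radius $\eta_l$ and lies in the ball of radius $\tau_l$. Also $C_1Q_{l+1}\subset Q_l$.

\subsection*{Probes}
The plant is made to follow a modified reference $x^*$, formed by a scalar signal $x_1^*$ and its first $n-1$ derivatives. At the beginning of a stage $x^*=\hx$.

A \emph{target} of level $l$ is a pair $(p,v)$ with $p\in\mu_l\Z^n$, $|p|\le R+2$ and $v\in\{0,1\}$. It is \emph{available} at a time $s\in h_l\Z$ if
\begin{equation}\label{eq:avail}
p-\check x(t_0)\in3Q_l\quad\text{for some }t_0\in[s+h_l,s+2h_l].
\end{equation}
Here $\check x=\hx$ in the preview case. In the causal case $\check x$ may be any trajectory of the chain of $n$ integrators with $\check x(s)=\hx(s)$ and input bounded by $R$.

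Take the earliest such $t_0$, and call $[t_0,t_0+\iota_l]$ the \emph{sampling interval}. Define a scalar function $\pi$ by $(\pi,\dot\pi,\dots,\pi^{(n-1)})(t_0)=p$ and by $\pi^{(n)}=v$ on the sampling interval. Outside that interval, set $\pi^{(n)}=v$ in the causal case and $\pi^{(n)}=\hv$ in the preview case. To start a \emph{probe} at time $s$ means to make the replacement
\begin{equation}\label{eq:blend}
x_1^*(t)\ \leftarrow\ x_1^*(t)+\chi\Big(\frac{t-s}{h_l}\Big)\big(\pi(t)-x_1^*(t)\big),\qquad t\ge s .
\end{equation}
At each time this uses only the known part of the reference. The probe is \emph{running} on $[s,s+4h_l)$. It is \emph{completed} at time $s+4h_l$ if no other probe has started while it was running.

Probes are started in response to \emph{requests} for targets. A request is pending until a probe started for it is completed. Lower levels have higher priority, and within a level priority follows the order of filing. A pending request is eligible at time $s$ if its target is available at $s$ and its priority is strictly higher than that of every running probe. Whenever there are eligible requests, one probe is started, for the request of highest priority among them.

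Let $\av u$ and $\av w$ be the means of $u$ and $w$ over the sampling interval of a completed probe. They form a \emph{sample of mode $i$} if $x\in\Omega_i$ throughout that interval and $|\av w|\le R+3$. Note that $\av{\dot x_n}$ is a difference quotient of the measured state.

\subsection*{Control law}
Define $w^*=(x^*,\dot x_n^*,1)$, $\tx=x-x^*$ and
\[
y_j=\sum_{m=1}^{j}\binom{j-1}{m-1}\tx_m,\qquad V=\max_{1\le j\le n}2^{j-n}|y_j| .
\]
Since $V$ is a norm of $\tx$, there is $C_2=C_2(n)$ with $2^n|\tx|\le C_2V$. By \eqref{eq:sum} we can choose $k$ such that
\begin{equation}\label{eq:k}
k\ge(4C_2+1)\Delta,\qquad 13\,C_2\Lambda\eps_l/k\le\varsigma\iota_l/2\quad\text{for all }l .
\end{equation}

Level $l$ holds an estimate $(\theta_{l,i})_{i=0}^{M-1}$. At level $0$ it is always zero. For $l\ge1$, fix a list of candidates that is dense in the set $\{(\vartheta_i)_i:\max_i|\vartheta_i|_1\le\Delta_l\}$. The estimate starts at the first entry. Writing $\operatorname{sat}_r$ for saturation at $\pm r$, set
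\begin{equation}\label{eq:clip}
P_{0,i}=0,\qquad P_{l+1,i}=P_{l,i}+\operatorname{sat}_{2\Lambda\eps_l}\big(\theta_{l+1,i}^Tw^*-P_{l,i}\big),\qquad P_i(t)=P_{\lfloor t\rfloor,i}(t).
\end{equation}
The control law is
\begin{equation}\label{eq:law}
u=P_i(t)-ky_n\quad\text{if }x\in\Omega_i .
\end{equation}
Each $P_{l+1,i}$ lies between $P_{l,i}$ and $\theta_{l+1,i}^Tw^*$. Hence $P_i=K_i^Tw^*$, where the adaptive gain $K_i(t)$ is a convex combination of the estimates and $|K_i(t)|_1\le\Delta$.

\subsection*{Supervisor}
At each integer time $m\ge1$ the supervisor \emph{polls} the level $l$ for which $2^l$ is the largest power of two dividing $m$. It examines the period since the previous poll of that level, or since the beginning of the stage if that is later. It applies two tests.
\begin{itemize}
\item[(S)] Every sample of a mode $i$ that comes from a probe of level at least $l$ completed in that period satisfies $|\av u-\theta_{l,i}^T\av w|\le\eps_l$.
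\item[(T)] On every subinterval $[s,t]$ of that period during which no probe of level below $l$ is running,
\begin{equation}\label{eq:T}
V(t)\le\max\{e^{-(t-s)/2}V(s),\ 12\Lambda\eps_l/k\}.
\end{equation}
\end{itemize}
For $l=0$ it also tests whether $|\hx|\le R$ and $|\hv|\le R$ on $[0,m]$. It then emits one bit, which says whether a test has \emph{failed}.

If a level $l\ge1$ fails, its estimate moves to the next entry of its list, and one request is filed for each target of level $l-1$, in a fixed order. If level $0$ fails, all probes and requests are cancelled and stage $R+1$ begins. The stage, the estimates and $x^*$ are determined by the emitted bits and the reference. The controller therefore has the form \eqref{eq:class}, with $z$ absent and $\Gamma=2^{n-1}k$.

\begin{theorem}\label{th:suff}
Let Assumption \ref{as:thick} and \eqref{eq:int} hold. Then every run of the controller \eqref{eq:law} is defined on $[0,\infty)$, has finitely many stages and satisfies \eqref{eq:AG}. The signals $x$ and $u$, the gains $k$ and $K_i$, and all the estimates have a common bound on each run.
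\end{theorem}

\begin{theorem}\label{th:nec}
Let Assumption \ref{as:point} hold and let the integral in \eqref{eq:int} diverge. Suppose that every run of a controller \eqref{eq:class} is defined on $[0,\infty)$ and satisfies
\begin{equation}\label{eq:weak}
\limsup_{t\to\infty}|x_e(t)|\le\Phi\,\gamma(D),
\end{equation}
where $\Phi$ is a locally bounded function of the plant parameters. Then, for every plant, initial state and $\eps>0$, there are a reference, a disturbance with $|d|\le\eps$ and $d(t)\to0$, and a corresponding run on which $\Gamma$ is unbounded. If $\nu=1$, the reference can be taken to be the constant $x^\circ$, and the hypotheses are needed only for this reference.
\end{theorem}

\subsection*{Remarks}
\begin{itemize}
\item For $\eps,p>0$, the function $\gamma(s)=\min\{\eps,s^p\}$ satisfies \eqref{eq:int} exactly when $p<1/\nu$. One controller then gives an asymptotic error of at most $\eps$ for disturbances of any size, and exact tracking for all vanishing disturbances. A function equal to $(s\log^p(1/s))^{1/\nu}$ near zero satisfies \eqref{eq:int} exactly when $p>1$.
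\item A fixed set point is known in advance. Hence the criterion for regulation to $x^\circ$ is \eqref{eq:int} with $\nu=1$, whatever the order of the plant.
\item The obstruction needs both the bounded gains and the absence of prior bounds. For a scalar linear plant, the drifting law $u=-zx$, $\dot z=x^2$ gives $x\to0$ for every bounded $d$. If the parameters lie in a known compact set, a large constant $z$ gives a linear asymptotic gain.
\item Theorem \ref{th:nec} does not cover feedback that fails to be Lipschitz inside a region, such as a relay, or supervisors that pass real numbers to the loop. Both can contain an infinite gain from the outset.
\item The controller \eqref{eq:law} serves to prove achievability. It searches by enumeration, its memory grows with time, and its probes use short input pulses that are bounded but not small. We claim no transient bound and no robustness to measurement noise.
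\end{itemize}

\section{Proof of stability}
We now prove Theorem \ref{th:suff}, using $V$ as a common Lyapunov function for the modes. On bounded time intervals the closed-loop vector fields grow at most linearly in $x$, so all runs are defined on $[0,\infty)$.

\subsection{Size and scheduling of the probes}

\begin{lemma}\label{le:probe}
There is a power of two $C_1\ge R+4$, depending only on $n,R,\bar h,\chi$, such that the following holds for every nonincreasing sequence of powers of two $\tau_l\le\bar h$. If $|\hx|,|\hv|\le R$ at all times, then $|w^*|\le C_1$ during stage $R$, and $x^*(t)-\hx(t)\in C_1Q_l$ whenever no probe of level below $l$ is running at time $t$.
\end{lemma}

\begin{proof}
Number the probes running at time $t$ in their order of starting. Each started while the earlier ones were running, so their time scales $h$ are nondecreasing. All the starting times are therefore distinct multiples of the time scale of the first probe, and there are at most four of them. By \eqref{eq:blend},
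\begin{equation}\label{eq:expand}
x_1^*-\hx_1=\sum_m\Big[\chi_m\prod_{m'>m}(1-\chi_{m'})\Big](\pi_m-\hx_1),
\end{equation}
where $\chi_m$ and $\pi_m$ belong to the $m$-th probe. Let $C$ denote constants depending only on $n,R,\bar h,\chi$. For a probe of level $l$, the $j$-th derivative of the bracket is at most $Ch_l^{-j}$ in modulus, for $j\le n$.

Consider the causal case. The derivatives of $\check x_1-\hx_1$ of order below $n$ vanish at $s$, and the $n$-th is bounded by $2R$. The derivatives of $\pi-\check x_1$ of order below $n$ form at $t_0$ a vector in $3Q_l$, and the $n$-th is bounded by $R+1$. Taylor's formula gives $|(\pi-\hx_1)^{(j)}|\le C\tau_l^{n-j}$ on $[s,s+4\tau_l]$ for $0\le j\le n$.

In the preview case, $(\pi-\hx_1)^{(n)}$ is bounded by $R+1$ and vanishes outside an interval of length $\iota_l\le\tau_l$. With \eqref{eq:avail} this gives $|(\pi-\hx_1)^{(j)}|\le C\tau_l$ for $j<n$ while the probe is running.

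In both cases Leibniz's rule gives bounds of the same form for the corresponding term of \eqref{eq:expand}. Since the boxes $Q_l$ are nested, the lemma follows.
\end{proof}

\begin{lemma}\label{le:serve}
Suppose that a stage lasts forever and that only finitely many requests of level below $J$ are filed in it. Then eventually no probe of level below $J$ is running. Furthermore, if a target of level $J$ is available at arbitrarily late times, every request for it leads to a completed probe.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be a finite set of requests that contains, with each member, all past and future requests of higher priority. A probe for a member of $\mathcal S$ is either completed or overtaken by a probe of higher priority. So each such start is followed by a completion for some member of $\mathcal S$. A request is completed at most once, and hence these starts eventually cease.

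The first claim follows by taking for $\mathcal S$ the requests of level below $J$. For the second, take the given request and all those of higher priority. If the given request stayed pending forever, it would be eligible at every sufficiently late time of availability. A probe for a member of $\mathcal S$ would then start, a contradiction.
\end{proof}

\subsection{Evaluation of $\dot V$ in the regions and along their boundaries}

\begin{lemma}\label{le:V}
Let $[s,t]$ lie within one stage, with $s\ge l$. Suppose that almost everywhere on it $|d|\le\eps_l$ and, for every $i$ with $x\in\overline\Omega_i$,
\begin{equation}\label{eq:acc}
|\theta_i|_1\le\Delta,\qquad |(\theta_{j,i}-\theta_i)^Tw^*|\le\Lambda\eps_j\quad(0\le j\le l).
\end{equation}
Then \eqref{eq:T} holds.
\end{lemma}

\begin{proof}
For $j<l$, \eqref{eq:acc} gives $|(\theta_{j+1,i}-\theta_{j,i})^Tw^*|\le2\Lambda\eps_j$. By induction the first $l$ saturations in \eqref{eq:clip} are inactive, and $P_{l,i}=\theta_{l,i}^Tw^*$. The remaining terms add at most $2\Lambda\sum_{j\ge l}\eps_j\le4\Lambda\eps_l$. Thus $\psi_i=P_i-\theta_i^Tw^*+d$ satisfies $|\psi_i|\le6\Lambda\eps_l$.

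It suffices to show that $\dot V\le-V/2$ at almost every time at which $V>12\Lambda\eps_l/k$. Almost everywhere, $\dot V$ equals the derivative of any term attaining the maximum in $V$. If a term with $j<n$ attains it, then $|y_{j+1}|\le|y_j|/2$, and the claim follows from $\dot y_j=y_{j+1}-y_j$.

Suppose that $V=|y_n|$. By \eqref{eq:inverse} and \eqref{eq:law}, the vector field of mode $i$ gives
\[
\dot\tx_n=b\big(-ky_n+\psi_i+a_i^T\tx/b\big),\qquad |\dot y_n-\dot\tx_n|\le C_2V .
\]
Here $|\psi_i|\le kV/2$, $|a_i|_1/b\le\Delta$ and $b\ge1/\Delta$. By \eqref{eq:k},
\[
\operatorname{sgn}(y_n)\,\dot y_n\le-b\,(k/2-C_2\Delta)V+C_2V\le-V/2 .
\]
The left-hand side is affine in $\dot x$, so the inequality passes to convex combinations of the adjacent vector fields. It therefore holds along sliding solutions as well.
\end{proof}

\subsection{Boundedness of the adaptive gains}
Suppose that $R$ is at least as large as $\max_i|\theta_i|_1$ and the suprema of $|d|$, $|\hx|$ and $|\hv|$. Every sample then satisfies $|\av u|\le R(R+3)+R\le\eps_0$, so level $0$ passes (S). By Lemma \ref{le:probe}, $|\theta_i^Tw^*|\le RC_1=\eps_0$. By Lemma \ref{le:V}, level $0$ also passes (T). Such a stage never ends.

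Consequently every run has a last stage. Its index $R$ may be smaller than the bounds just listed. From now on we work in that stage. Since level $0$ never fails in it, $|\hx|,|\hv|\le R$ at all times and Lemma \ref{le:probe} applies.

If \eqref{eq:T} holds on two adjacent intervals, it holds on their union. Test (T) at level $0$ therefore shows that $V$ is bounded. Hence $x$ and $u$ are bounded. The gain $k$ is constant, and the $K_i$ and all estimates are bounded by $\Delta$.

\subsection{Asymptotic gain of the closed-loop adaptive system}
Suppose that the levels $0,\dots,J$ fail only finitely often. Their estimates are eventually constant, and only finitely many requests of level below $J$ are filed. By Lemma \ref{le:serve}, probes of those levels cease. Test (T) at level $J$ then gives $\limsup V\le12\Lambda\eps_J/k$. By \eqref{eq:k},
\begin{equation}\label{eq:close}
|\tx(t)|\le\varsigma\iota_J/2\le\eta_J\quad\text{for all large }t .
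\end{equation}
Lemma \ref{le:probe} and \eqref{eq:tau} now yield
\begin{equation}\label{eq:errJ}
\limsup_{t\to\infty}|x_e(t)|\le\eta_J+C_1\tau_J\le\gamma(\eps_{J+1}).
\end{equation}
If every level fails finitely often, this holds for all $J$, and $x_e\to0$. Otherwise, let $J+1$ be the lowest level that fails infinitely often. We show that $D\ge\eps_{J+1}$, so that \eqref{eq:errJ} implies \eqref{eq:AG}.

Assume instead that $|d|\le D'<\eps_{J+1}$ from some time on. Call a time \emph{free} if no probe of level at most $J$ is running.

\medskip\noindent\emph{Step 1: there are samples near the state at every late free time.}
Level $J$ has finitely many targets, and each is requested infinitely often. After some time, only those that are available infinitely often can still be available. By Lemma \ref{le:serve}, each of these has infinitely many completed probes.

Let $t$ be a sufficiently late free time, and let $x(t)\in\overline\Omega_i$. Then $x^*(t)-\hx(t)\in C_1Q_{J+1}\subset Q_J$. By \eqref{eq:close}, $x(t)-\hx(t)\in2Q_J$ and $|x(t)|\le R+1$. Assumption \ref{as:thick} provides a ball of radius $4\mu_J$ in $\Omega_i$, all of whose points are within $\eta_J$ of $x(t)$. Let $p^0\in\mu_J\Z^n$ be nearest to its centre, and consider the $n+2$ targets
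\[
(p^0,0),\qquad (p^0+\mu_Je_j,0)\quad(j=1,\dots,n),\qquad (p^0,1).
\]
Each satisfies $p-\hx(t)\in3Q_J$, so it is available at the time $h_J(\lfloor t/h_J\rfloor-1)$. Hence each has arbitrarily late completed probes.

On the sampling interval of such a probe $x_1^*=\pi$. Thus $x^*$ starts at $p$, moves with speed at most $R+3$, and has $\dot x_n^*=v$. From \eqref{eq:close},
\begin{equation}\label{eq:near}
|x-p|\le(R+4)\iota_J=\varsigma\mu_J\ \text{ on that interval},\qquad |\av{\dot x_n}-v|\le\varsigma .
\end{equation}
The probe therefore yields a sample of mode $i$. If it is late enough, every level $l\le J$ passes (S) on it with its final estimate. By \eqref{eq:inverse},
\begin{equation}\label{eq:res}
|(\theta_{l,i}-\theta_i)^T\av w|\le\eps_l+D'\le2\eps_l .
\end{equation}

\medskip\noindent\emph{Step 2: interpolation.}
Fix $l\le J$. For $(\xi,v)\in\R^n\times\R$ write
\[
(\theta_{l,i}-\theta_i)^T(\xi,v,1)=\beta_0+\beta^TY,\qquad Y=\big((\xi-p^0)/\mu_J,\ v\big)\in\R^{n+1}.
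\]
By \eqref{eq:near} and \eqref{eq:res}, this function has modulus at most $2\eps_l$ at points within $\varsigma$ of $0,e_1,\dots,e_{n+1}$. Taking differences gives $|\beta_j|\le4\eps_l+2\varsigma|\beta|_1$ for $j=1,\dots,n+1$. Summing over $j$, we get $|\beta|_1\le8(n+1)\eps_l$, and then $|\beta_0|\le4\eps_l$.

At $(\xi,v)=(x^*(t),\dot x_n^*(t))$ we have $|Y|\le C_1/c$, because $|x^*(t)-p^0|\le2\eta_J$. Returning to the original coordinates also gives $|\theta_{l,i}-\theta_i|_1\le|\beta_0|+(R+3)|\beta|_1/\mu_J$. By the choice of $\Lambda$,
\begin{equation}\label{eq:interp}
|(\theta_{l,i}-\theta_i)^Tw^*(t)|\le\Lambda\eps_l,\qquad |\theta_{l,i}-\theta_i|_1\le\Lambda\eps_l/\eta_J\qquad(l\le J).
\end{equation}
This holds at almost every late free time $t$, for every $i$ with $x(t)\in\overline\Omega_i$.

\medskip\noindent\emph{Step 3: level $J+1$ stops failing.}
Let $\mathcal I$ be the set of modes $i$ such that $x\in\overline\Omega_i$ at arbitrarily late free times. For $i\in\mathcal I$, the second bound in \eqref{eq:interp}, which needs only one such time, gives
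\[
|\theta_i|_1\le\Delta_J+\Lambda\eps_J/\eta_J=\Delta_{J+1}.
\]
Level $J+1$ runs through its entire list, and every tail of the list is dense. So at arbitrarily late polls it adopts an estimate with
\[
C_1|\theta_{J+1,i}-\theta_i|_1\le\eps_{J+1}-D'\qquad(i\in\mathcal I).
\]
Consider a sufficiently late such poll. At level $J+1$, test (T) concerns only intervals of free times. It is passed by \eqref{eq:interp} and Lemma \ref{le:V}. A completed probe of level at least $J+1$ runs only at free times, by the priority rule. The mode of its sample is therefore in $\mathcal I$, and
\[
|\av u-\theta_{J+1,i}^T\av w|\le D'+(R+3)|\theta_{J+1,i}-\theta_i|_1\le\eps_{J+1}.
\]
So (S) is passed too, and the estimate never fails. This contradicts the choice of $J+1$ and proves Theorem \ref{th:suff}.\hfill$\Box$

\section{Proof of gain drift}
We now prove Theorem \ref{th:nec}. The constants of Section \ref{sec:strategy} are no longer in use. Fix the plant and its initial state, and measure $x_1$ and $\hx_1$ from $x_1^\circ$, so that $x^\circ=0$.

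For $\alpha\ge0$, let $\cP_\alpha$ be the plant obtained by adding $\alpha Bx_1$ to every mode. It is again of the form \eqref{eq:plant}. A closed-loop solution for $\cP_0$ with disturbance $d$ is the same thing as one for $\cP_\alpha$ with disturbance
\begin{equation}\label{eq:mimic}
d_\alpha=d-\alpha x_1 .
\end{equation}
We use \eqref{eq:mimic} to pass in small steps from $\cP_0$ to a plant too unstable for a given gain. The steps can be longer when $x_1$ is smaller. In the causal case, an error of order $\tau$ allows the reference to hold $|x_1|$ below $\tau^n$, which explains the exponent $n$.

\subsection{A bounded gain cannot confine a very unstable plant}

\begin{lemma}\label{le:entropy}
For every $L\ge1$ there is $\alpha^*>0$ for which the following is impossible. There are $t_0\ge0$, $\eps'>0$ and a family of runs of $\cP_{\alpha^*}$ such that:
\begin{itemize}
\item[(i)] the runs have the same reference and coincide up to time $t_0$;
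\item[(ii)] every constant in $[0,\eps']$ is the disturbance after $t_0$ of one of them;
\item[(iii)] after $t_0$, they all have $\Gamma\le L$, and $x$ stays in one bounded subset of $\Omega_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Count time from $t_0$. The supervisor can emit at most $e^{\beta(t_1+1)}$ different strings during $[0,t_1]$, where $\beta$ depends only on the controller. So for every $t_1$, two of the runs have the same symbols up to $t_1$ and constant disturbances that differ by some $\delta\ge\eps'e^{-\beta(t_1+1)}$. Let $x'$, $z'$, $u'$ be the differences between these runs, with the one of larger disturbance taken first.

Up to $t_1$ both runs use the same maps $G_0,H_0$. Both states lie in the larger of the two balls that define $\Gamma$. Hence $|\dot z'|$ and $|u'|$ are at most $L(|x'|+|z'|)$. Gronwall's inequality gives
\[
|u'(t)|\le2L\sup_{0\le s\le t}e^{2L(t-s)}|x'(s)| .
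\]
Write $b\alpha^*=\rho^n$ with $\rho\ge1$, and set $y_j=\rho^{n-j}x_j'$. Then $y(0)=0$ and
\[
\dot y=\rho\,\Pi y+e_n(b\delta+g),\qquad |g(t)|\le L'X(t),\qquad X(t)=\sup_{0\le s\le t}e^{2L(t-s)}|y(s)|_2 ,
\]
where $\Pi$ is the cyclic shift and $L'=|a_0|_1+2bL$.

Let $\sigma=\sum_jy_j$, let $y^\perp$ be the component of $y$ orthogonal to $(1,\dots,1)$, and let $U=2\sigma-|y^\perp|_2$. The matrix $\Pi$ is orthogonal and has $1$ as a simple eigenvalue. So $(y^\perp)^T\Pi y^\perp\le c_n|y^\perp|_2^2$ for some $c_n\in[0,1)$. It follows that
\begin{align*}
\dot\sigma-2L\sigma&\ge(\rho-2L)\sigma-L'X+b\delta,\\
\dot U&\ge2\rho\sigma-c_n\rho|y^\perp|_2-3L'X+b\delta .
\end{align*}
Choose $\rho>2L+3L'+\beta$ with $2(1-c_n)\rho\ge9L'$. This fixes $\alpha^*$.

Suppose that $U\ge0$ and $e^{-2Ls}\sigma(s)$ is nondecreasing on $[0,t]$, as is the case for $t=0$. Then $X(t)\le3\sigma(t)$, and both right-hand sides above are positive at $t$. They are continuous in time, so the two properties persist beyond $t$. They therefore hold on $[0,t_1]$.

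Thus $\dot\sigma\ge\rho'\sigma+b\delta$ with $\rho'=\rho-3L'>\beta$, and
\[
\sigma(t_1)\ge b\eps'e^{-\beta(t_1+1)}\big(e^{\rho't_1}-1\big)/\rho' .
\]
This tends to infinity with $t_1$, contrary to (iii).
\end{proof}

\subsection{Locked sets of histories}
We first fix the references to be used.

If $\nu\ge2$, we are in the causal case and $\nu=n$. Let $N$ be the matrix of the chain of $n$ integrators, and choose a row $F$ such that $N+e_nF$ is Hurwitz. Let $\|\cdot\|$ be the norm given by a strict quadratic Lyapunov function for this matrix, scaled so that $|\xi|\le\|\xi\|$ and $|F\xi|\le\|\xi\|/2$. Set
\[
\zeta=(x_1,\dots,x_{n-1},\hx_n),\qquad S_\tau=\operatorname{diag}(\tau^n,\dots,\tau).
\]
Call a reference \emph{admissible} if $\hx(0)=0$, $\|\hx\|\le2$ and $|\hv|\le1$. By controllability, a small $\hx$ can be brought to rest at $0$ in unit time, with state and input bounded by a constant times its initial size. Any admissible reference on a finite interval can therefore be continued admissibly to rest, by first applying $\hv=F\hx$.

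If $\nu=1$, only $\hx\equiv0$ is admissible. We then set $\zeta=x$, $S_\tau=\tau I$ and $\|\cdot\|=|\cdot|$.

In both cases let $\cE_\tau=\{\zeta:\|S_\tau^{-1}\zeta\|\le1\}$ and $\cE_\infty=\R^n$. Note that
\begin{equation}\label{eq:x1}
\zeta\in\cE_\tau\quad\Longrightarrow\quad|x_1|\le\tau^\nu .
\end{equation}

A \emph{history} $\cH$ consists of an admissible reference, a bounded disturbance and a closed-loop solution for $\cP_0$ on a finite interval $[0,t_\cH]$. Let $\cT(\cH;\alpha,\eps,\tau)$ be the set of histories that extend $\cH$ and satisfy $|d_\alpha|\le\eps$ and $\zeta\in\cE_\tau$ from time $t_\cH$ on. We use this notation only when $\zeta(t_\cH)\in\cE_\tau$, so the set contains $\cH$.

Such a set is \emph{viable} if each of its members can be prolonged within it by one unit of time. It is \emph{locked at $\eta$} if all its members satisfy $|x_e|\le\eta$ from time $t_\cH$ on.

\begin{lemma}\label{le:lock}
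Suppose that $\cT(\cH;\alpha,\eps,\tau)$ is viable and that $\eta>\Phi(\cP_\alpha)\gamma(\eps)$. Then it contains a history $\cH'$ such that $\cT(\cH';\alpha,\eps,\tau)$ is locked at $\eta$.
\end{lemma}

\begin{proof}
Otherwise every member can be extended within the set to a time at which $|x_e|>\eta$, and then by one more unit of time. Repeating this gives a run of $\cP_\alpha$ on $[0,\infty)$ with $\limsup|d_\alpha|\le\eps$ and $\limsup|x_e|\ge\eta$. This contradicts \eqref{eq:weak}.
\end{proof}

\begin{lemma}\label{le:confine}
There are $q\ge2$, $\kappa>0$ and $C_3>0$ such that $\cE_{\tau/q}\subset\cE_\tau$ for all $\tau$, the set $\cE_1$ contains the ball of radius $2q\kappa$ about the origin, and the following holds. Let $\tau\in\{1,q^{-1},q^{-2},\dots\}$, and let $\cT(\cH;\alpha,\eps,\tau)$ be locked at some $\eta\in(0,q\kappa\tau]$. Then this set is viable, and it contains a history at whose end
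\[
\|S_\tau^{-1}\zeta\|\le C_3\eta/\tau\qquad\text{and}\qquad\zeta\in\cE_{\tau/q}.
\]
\end{lemma}

\begin{proof}
If $\nu=1$, take $q=2$, $\kappa=1/4$ and $C_3=1$. Continue any member with $d_\alpha=0$. As long as $|x|\le2\eta\le\tau$, the continuation belongs to the set, so in fact $|x|\le\eta$. By continuity it belongs to the set at all times, and the claims follow.

Let $\nu=n\ge2$. Choose $q\ge2$ such that the induced norm satisfies $\|S_{1/q}\|\le1$. This gives the inclusion. The vector $\omega=S_\tau^{-1}\zeta$ obeys
\[
\tau\dot\omega=N\omega+e_n\hv+e_{n-1}(x_n-\hx_n)/\tau .
\]
Continue any member with $d_\alpha=0$ and with $\hv$ obtained by sampling and holding $F\omega$ with period $\delta\tau$. On each sampling period the reference is a fixed signal, so the closed-loop solution can be continued.

As long as $|x_e|\le2\eta$, the difference between $\omega$ and its last sample is at most $C\delta(\|\omega\|+\eta/\tau)$ for small $\delta$. Here and below $C$ depends only on $F$ and the norm. Fixing $\delta$ small enough, we obtain $\lambda>0$ such that
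\[
\tau\frac{d}{dt}\|\omega\|\le-\lambda\|\omega\|+C\eta/\tau .
\]
Thus $\|\omega\|$ decreases exponentially while it exceeds $C_3\eta/\tau$, where $C_3=2C/\lambda$. Choose $\kappa$ so small that $C_3q\kappa\le1/\|S_q\|\le1$ and that $\cE_1$ contains the ball of radius $2q\kappa$.

As long as $|x_e|\le2\eta$, we then have $\|\omega\|\le1$ and $|\hv|\le1/2$. Since $|\hx-\zeta|\le|x_e|$, we also have $\|\hx\|\le\|\zeta\|+\|\hx-\zeta\|\le2$. The continuation therefore belongs to the set, so in fact $|x_e|\le\eta$. By continuity it belongs to the set at all times. After a finite time $\|\omega\|\le C_3\eta/\tau\le1/\|S_q\|$, which implies $\zeta\in\cE_{\tau/q}$.
\end{proof}

\subsection{Construction of the disturbance}
We claim that for every history $\cH$, every $\eps>0$ and every $L\ge1$, some member of $\cT(\cH;0,\eps,\infty)$ violates the bound $\Gamma\le L$ after $t_\cH$. Theorem \ref{th:nec} follows by applying the claim successively with $(\eps/m,m)$ in place of $(\eps,L)$, for $m=1,2,\dots$, and prolonging each history by one unit of time with $d=0$.

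Suppose that the claim fails for some $\cH$, $\eps$ and $L$. Take $\alpha^*$ from Lemma \ref{le:entropy}, and let $\bar\Phi\ge1$ bound $\Phi(\cP_\alpha)$ for $0\le\alpha\le\alpha^*$. Put $\tau_j=q^{-j}$, and let $\eps_j$ be the largest $s\le\eps$ with $2\bar\Phi\gamma(s)\le\kappa\tau_j$. The $\eps_j$ are positive and nonincreasing, they tend to zero, and $2\bar\Phi\gamma(\eps_j)=\kappa\tau_j$ for large $j$. For such $j$,
\[
\int_{\eps_{j+1}}^{\eps_j}\frac{ds}{\gamma(s)^\nu}\le\Big(\frac{2\bar\Phi}{\kappa}\Big)^{\nu}\,\frac{\eps_j-\eps_{j+1}}{\tau_{j+1}^\nu}.
\]
Since the integral in \eqref{eq:int} diverges, the sequence
\begin{equation}\label{eq:steps}
\alpha_0=0,\qquad \alpha_{j+1}=\min\Big\{\alpha^*,\ \alpha_j+\frac{\eps_j-\eps_{j+1}}{\tau_{j+1}^\nu}\Big\}
\end{equation}
reaches $\alpha^*$ at a finite index $m$.

We construct nested subsets $\cT_j=\cT(\cH_j;\alpha_j,\eps_j,\tau_j)$ of $\cT(\cH;0,\eps,\infty)$, with $\cT_j$ locked at $\kappa\tau_j$. The set $\cT(\cH;0,\eps_0,\infty)$ is viable. Use Lemma \ref{le:lock} to lock it at $\kappa$, and then bring the reference to rest with $d=0$. The resulting history $\cH_0$ ends with $|\zeta|\le\kappa$, so $\zeta\in\cE_1$. This gives $\cT_0$.

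Given $\cT_j$, Lemma \ref{le:confine} provides a member $\cH'$ that ends in $\cE_{\tau_{j+1}}$. By \eqref{eq:x1} and \eqref{eq:steps}, the members of $\cT(\cH';\alpha_{j+1},\eps_{j+1},\tau_{j+1})$ satisfy, after $t_{\cH'}$,
\[
|d_{\alpha_j}|\le|d_{\alpha_{j+1}}|+(\alpha_{j+1}-\alpha_j)|x_1|\le\eps_j .
\]
This set is therefore contained in $\cT_j$ and is locked at $\kappa\tau_j=q\kappa\tau_{j+1}$. It is viable by Lemma \ref{le:confine}, and Lemma \ref{le:lock} gives $\cH_{j+1}$.

Now fix $\tau=\tau_m$. Let $\eta\in(0,\kappa\tau]$ be small, and choose $\eps'\in(0,\eps_m]$ with $\bar\Phi\gamma(\eps')<\eta$. The subset $\cT(\cH_m;\alpha^*,\eps',\tau)$ of $\cT_m$ is viable by Lemma \ref{le:confine}. Apply Lemma \ref{le:lock} to it, and then Lemma \ref{le:confine} once more. We obtain a set $\cT^*=\cT(\cH^*;\alpha^*,\eps',\tau)\subset\cT_m$ that is locked at $\eta$, with $\zeta$ and hence $\hx$ of size $O(\eta)$ at the end of $\cH^*$. The implied constants may depend on $\tau$, but not on $\eta$.

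Fix a continuation of the reference that brings it to rest with $\hx,\hv=O(\eta)$. For each constant value of $d_{\alpha^*}$ in $[0,\eps']$, continue $\cH^*$ to a run with this reference. As long as $|x_e|\le2\eta$, the signals $x$, $\zeta$, $\hx$ and $\hv$ are $O(\eta)$. If $\eta$ is small enough, the continuation then belongs to $\cT^*$, so that $|x_e|\le\eta$. By continuity it belongs to $\cT^*$ at all times.

For small $\eta$, all these runs therefore stay in a bounded subset of $\Omega_0$ after $t_{\cH^*}$. They also have $\Gamma\le L$ there, because $\cT^*\subset\cT(\cH;0,\eps,\infty)$. This contradicts Lemma \ref{le:entropy} and proves Theorem \ref{th:nec}.\hfill$\Box$

\section{Conclusions}
We have characterized the asymptotic disturbance gains that controllers of the form \eqref{eq:class} can achieve without gain drift and without prior bounds. The result holds for PWA plants in control canonical form, with exact state measurement and a known partition satisfying Assumptions \ref{as:thick} and \ref{as:point}. The condition is the integrability of $\gamma^{-n}$ at zero, or of $\gamma^{-1}$ when the reference is previewed. One quantity governs both directions. If a disturbance of size $s$ may cause an error of size $\gamma(s)$, it can conceal a parameter change of order $s/\gamma(s)^\nu$. The gains can be kept bounded exactly when these changes are summable over geometrically decreasing values of $s$.

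\end{document}
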